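# Regression with Multiple Indices and Bounded Monotone Links: Polynomial-Time Estimation under Gaussian and Related Designs

Claude

*Autonomous unpublished manuscript*

Running headline: Multiple indices with monotone links

ABSTRACT. The mean of a response is modelled as a sum of $M$ unknown monotone functions of linear indices in $p$ predictors. The conditional second moment is bounded, and the variance function is otherwise arbitrary. The predictors have a known, log-smooth and strongly log-concave density. If the index vectors have nonnegative inner products, or are linearly independent with bounded condition number, a polynomial-time estimator attains any fixed accuracy from $O(p)$ observations. The constant does not depend on $M$, and no smoothness or non-degeneracy of the links is needed. In the second case, if the average slopes are bounded below, $M$ is recovered and the indices are estimated at rate $\sqrt{p/n}$. For standard normal predictors and a bounded number of indices lying in a half-space with a margin, $O(p^{3/2}\log p)$ observations suffice. For statistical query algorithms we prove three limits. The exponent $3/2$ is necessary already for three indices, no exponent suffices for indices forming a regular simplex, and the cost of accuracy is exponential already for two orthogonal indices.

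Key words: computational complexity, mixtures of linear classifiers, principal Hessian directions, projection pursuit regression, semi-parametric regression, statistical queries

## 1. Introduction

Sums of ridge functions are a standard way to extend a generalized linear model when one linear predictor is not enough (Friedman & Stuetzle, 1981). Their statistical complexity grows only linearly with the number $p$ of predictors. Their fitting criteria are not convex, however, and much of the theory concerns global minimizers; see Chen (1991) and Chen & Samworth (2016). Practical algorithms proceed by backfitting or gradient steps (Peng, Zhu & Xie, 2026).

Chiou & Müller (2004) proposed a quasi-likelihood version with an unknown variance function. They required monotone links and linearly independent indices for identifiability, and they imposed orthogonality to stabilize the fit. Their asymptotic results presuppose root-$n$ consistent index estimates. For a single index, monotonicity also makes the model computationally tractable (Kalai & Sastry, 2009). For several indices it does not suffice, since even mixtures of linear classifiers are hard for statistical query algorithms (Diakonikolas, Kane & Sun, 2023). This leaves the question whether the conditions of Chiou & Müller, taken together, make the model computable from a sample of size proportional to $p$.

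The available methods need more than these conditions. Principal Hessian directions (Li, 1992) miss every link whose average curvature vanishes, and score-based tensor methods (Janzamin, Sedghi & Anandkumar, 2015) need a nonzero average third derivative. Three results come closest to ours, all for normal predictors. Sun, Ioannidis & Montanari (2014) recovered the span of finitely many independent classifiers by reflecting the responses before computing a Hessian. They assumed a common link of special shape and a non-degeneracy condition. Diakonikolas, Kane, Kontonis & Zarifis (2020) treated positive sums of rectified linear units, where convexity makes the average Hessian positive. Damian, Lee & Bruna (2025) showed that a fixed multiple-index model can be fitted from order $p^{\max(1,k/2)}$ observations, where $k$ is its generative leap exponent. They bounded $k$ for several classes, including sums with a common link in orthogonal or generic directions; see also Diakonikolas, Iakovidis, Kane & Ren (2025). The constants in this general theory depend on the dimension of the index space and on the model.

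In this study, we obtain a guarantee that is uniform over all bounded monotone links and over the number of indices. The predictors are assumed to have a known log-smooth, strongly log-concave density, or an unknown normal law. Any fixed accuracy is then attained in polynomial time from $O(p)$ observations if the indices are well conditioned. The same holds if their inner products are merely nonnegative. This second class contains orthogonal indices and all two-layer networks with nonnegative weights, increasing activations and bounded output. It allows more indices than predictors, at arbitrarily small angles.

The method shifts the predictors, by reweighting, to a point where the links saturate, and averages the Hessian along the way. For a suitable shift, the negative part of this average is a small multiple of a matrix with the spectrum of a stochastic matrix. It is therefore small whatever the number of indices. The use of saturation through density weighting is related to the special regressor method of Lewbel (2000).

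For standard normal predictors we also go beyond these two conditions. If a bounded number of indices lie in an unknown half-space with a margin, the sample size exponent is at most $3/2$. For statistical query algorithms this exponent cannot be lowered, and without the margin there is no finite exponent.

Section 2 describes the model and the main inequality. The estimators are constructed in sections 3 and 4, and their properties are stated in section 5. Lower bounds are the subject of section 6, and section 7 contains concluding remarks. All proofs are in the appendices.

## 2. The multiple-index model

### 2.1. Model and assumptions

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^p$ and

$$E(y\mid x)=f(x)=\sum_{k=1}^M g_k(x^T\beta_k). \tag{1}$$

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $L^2$ norm of a function of $x$. The basic assumptions are as follows.

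(A1) The $\beta_k$ are unit vectors. The links $g_k$ are nondecreasing and nonconstant.

(A2) $E(y^2\mid x)\le1$.

(A3) The predictors have a known density $q=e^{-U}$, where $U$ is twice continuously differentiable and $L^{-1}I\preceq\nabla^2U\preceq LI$.

A decreasing link is covered by changing the sign of its index. Up to scale, (A2) allows any bounded mean and any bounded variance function. Throughout, $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line.

We use one of three conditions on the indices.

(I1) $\beta_k^T\beta_l\ge0$ for all $k,l$. In this case we set $\kappa=1$.

(I2) The matrix $B=(\beta_1,\dots,\beta_M)$ has full column rank, and the ratio of its extreme singular values is at most $\kappa$.

(I3) $M\le M_0$, and there is an unknown unit vector $e$ with $e^T\beta_k\ge\tau>0$ for all $k$.

In each case some direction has a positive inner product with every index. Let $o_k=g_k(\infty)-g_k(-\infty)$. Moving along that direction and using $|f|\le1$ gives

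$$\sum_k o_k\le2. \tag{2}$$

### 2.2. Identifying the relevant directions

The mean response after shifting the predictors by $m$ is again a sum of ridge functions,

$$G(m)=Ef(x+m)=\sum_kG_k(\beta_k^Tm),\qquad G_k(r)=Eg_k(x^T\beta_k+r).$$

The number $G_k'(0)>0$ is the average slope of the $k$th link. Define

$$\Gamma(m)=\sum_kG_k'(\beta_k^Tm)\,\beta_k\beta_k^T,\qquad H(m)=-\int_0^1\nabla^2G(wm)\,dw.$$

Directions in which $\Gamma(0)$ is small can be discarded with little loss (lemma 3). The matrix $\Gamma(0)$ is not a derivative of $G$, so we have no direct estimate of it. The matrix $H(m)$ can be estimated. It has the form

$$H(m)=\sum_k\lambda_k\beta_k\beta_k^T,\qquad \lambda_k\,\beta_k^Tm=G_k'(0)-G_k'(\beta_k^Tm), \tag{3}$$

and its terms may cancel. For $R\ge1$, call $m$ an *anchor of scale $R$* if

$$|m|\le2R,\qquad |R^2\nabla G(m)-m|\le R^{-2}. \tag{4}$$

At an anchor, cancellation cannot hide a relevant direction.

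**Proposition 1**

*Assume (A1)–(A3) and either (I1) or (I2). If $m$ is an anchor of scale $R$, then for every unit vector $\theta$,*

$$\theta^T\Gamma(0)\theta\le C\kappa\{R\,|H(m)\theta|+R^{-1}\}.$$

The proof is in Appendix A. As an illustration, take standard normal predictors and two orthogonal indices with the same centred probit link. The gradient $\nabla G(0)$ reveals only $\beta_1+\beta_2$, and $\nabla^2G(0)=0$. For $m$ a positive multiple of $\beta_1+\beta_2$, however, $H(m)$ is a positive multiple of the projection on the index plane.

## 3. Estimating the model components

The sample is divided into parts of equal size $N$, and every estimate below uses a fresh part.

### 3.1. Derivatives of the shifted mean

Put $\ell_m(x)=q(x-m)/q(x)$. Differentiating $G(m)=\int f(x)q(x-m)\,dx$ gives

$$\nabla G(m)=E\{y\ell_m(x)\nabla U(x-m)\},\qquad \nabla^2G(m)=E\{y\ell_m(x)(\nabla U\nabla U^T-\nabla^2U)(x-m)\}. \tag{5}$$

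At $m=0$ the first identity is that of Härdle & Stoker (1989). Fix a confidence parameter $u\ge p$. We estimate both derivatives by sample means, with $y\ell_m(x)$ clipped at $\pm\sqrt{N/u}$. To estimate $-H(m)$, we replace $m$ in the $i$th summand by $w_im$, with $w_i$ independent and uniform on $[0,1]$.

### 3.2. Initial estimation step

An anchor is found by gradient ascent on $G(m)-|m|^2/(2R^2)$, starting at $m=0$. Compute

$$\hat s=\widehat{\nabla G}(m)-m/R^2.$$

Stop if $|\hat s|\le\frac34R^{-4}$. Otherwise replace $m$ by $m+\hat s/(2C_0)$ and repeat, where $C_0$ is the constant of lemma 1. At most $CR^8$ steps are allowed; if the ascent has not stopped by then, the output is zero. We need only an approximate stationary point, so local maxima do no harm.

### 3.3. Dimension reduction and fit

Let $\hat H$ estimate $H(m)$ at the final $m$. Let $W$ be spanned by the eigenvectors of $\hat H$ whose eigenvalues exceed $2R^{-2}$ in modulus. For a bandwidth $h$, partition $W$ into cubes of diameter $h^{3/2}$.

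The estimate $\hat f(x)$ is the average response among observations whose projection on $W$ falls in the same cube as that of $x$. It is clipped to $[-1,1]$ and is zero in empty cubes. The procedure does not use $M$.

### 3.4. The number of indices and the individual indices

Suppose that (I2) holds and that $G_k'(0)\ge a>0$ for all $k$. Take $R=\max(1,6\kappa/a)$. Let $\hat M$ be the number of eigenvalues of $\hat H$ exceeding $a/(8R\kappa^2)$ in modulus. Let $\hat W$ be their eigenspace, and let $\hat H^-$ be the inverse of $\hat H$ on $\hat W$, extended by zero.

Take a net of sufficiently small constant mesh in the ball of radius $4\kappa\hat M^{1/2}/a$ in $\hat W$. At each net point $m'$ form

$$\hat A(m')=\widehat{\nabla^2G}(m')\,\hat H^-.$$

Put $\gamma=a^2/(8C_0\hat M)$. Choose a point at which $\hat A(m')$ has $\hat M$ eigenvalues at distance at least $\gamma/2$ from each other and from zero. The corresponding unit eigenvectors are the $\hat\beta_k$. Their signs are chosen so that the projection of $\widehat{\nabla G}(0)$ on their span has positive coefficients. Hessians at several points were also used to separate ridge directions by Fornasier, Vybíral & Daubechies (2021).

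## 4. Estimation with indices in a half-space

Under (I3), second derivatives may all fail to reveal a direction, and we use third derivatives. Let $x\sim N(0,I)$. Define

$$m_0=0,\qquad m_{t+1}=m_t+\nabla G(m_t)/C_0,\qquad T(m)=-\int_{-1}^1(1-|w|)\nabla^3G(wm)\,dw.$$

Regard $T(m)$ as a $p\times p^2$ matrix, and put

$$S_J=\sum_{t=1}^JT(m_t)T(m_t)^T.$$

The path is estimated as in section 3.1. With $\mathrm{He}_3$ the third Hermite tensor, $T(m)$ is the mean of

$$-y\,\ell_{wm}(x)\,\mathrm{He}_3(x-wm), \tag{6}$$

where $w$ has density $1-|w|$. We clip $y$ at a large constant and form two independent sample means $\hat T_1,\hat T_2$ of (6). The estimate of $TT^T$ is the symmetric part of $\hat T_1\hat T_2^T$. This is a split-sample form of the unfolding statistic of Damian *et al.* (2025).

Summing over $t$ gives $\hat S$. Let $W$ be its eigenspace for eigenvalues above $2/J$, and fit $\hat f$ on $W$ as in section 3.3.

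## 5. Properties of the estimators

Running times count arithmetic operations and evaluations of $U$ and its derivatives. All the estimators consist of sample means, matrix products and eigendecompositions. Their running times are polynomial in $n$ and $p$, with an absolute exponent. The first theorem is our main result.

**Theorem 1**

*Assume (A1)–(A3) and either (I1) or (I2), and let $0<\varepsilon<1$. Use the estimator of section 3.3 with $h=c\varepsilon$, $R=C\kappa h^{-4}$ and $u=pR$. Then, for every $p$ and every $M$,*

$$E\|\hat f-f\|^2\le\varepsilon\qquad\text{whenever}\qquad n\ge p\,\exp\{C(\kappa/\varepsilon)^9\}.$$

For normal predictors the design parameters need not be known.

**Corollary 1**

*Let $x$ be normal with unknown mean and unknown nonsingular covariance $\Sigma$. Assume (A1), (A2), and either (I1) or (I2) for the normalized vectors $\Sigma^{1/2}\beta_k$. Standardize the predictors using one part of the sample, and then treat them as standard normal. The conclusion of theorem 1 holds with absolute constants.*

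Here (I1) says that the indices $x^T\beta_k$ are nonnegatively correlated. The next result provides, in our random design setting, the root-$n$ initial estimates that a local theory requires.

**Theorem 2**

*Assume (A1)–(A3), (I2) and $G_k'(0)\ge a>0$ for all $k$. There is $K=K(L,\kappa,a)$ with the following property. If $u\ge p$ and $n\ge Ku$, then with probability at least $1-Ke^{-u}$ the estimates of section 3.4 satisfy $\hat M=M$ and, after relabelling,*

$$\max_k|\hat\beta_k-\beta_k|\le K\sqrt{u/n}.$$

The order $p$ in theorem 1 and the rate $\sqrt{p/n}$ in theorem 2 are those of a single-index model with known smooth link.

**Theorem 3**

*Let $x\sim N(0,I)$, assume (A1), (A2) and (I3), and let $0<\varepsilon<1$. There are tuning constants and a constant $K$, depending only on $(M_0,\tau,\varepsilon)$, such that the estimator of section 4 satisfies*

$$E\|\hat f-f\|^2\le\varepsilon\qquad\text{whenever}\qquad n\ge Kp^{3/2}\log(2p).$$

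The constants in theorem 3 come from a compactness argument and are not explicit.

## 6. Lower bounds

A *statistical query algorithm of precision $n$* adaptively asks for expectations $E\psi(x,y)$ of square integrable functions. Each answer may be any number within $\{\mathrm{var}(\psi)/n\}^{1/2}$ of the truth. This oracle is at least as accurate as the VSTAT oracle of Feldman, Grigorescu, Reyzin, Vempala & Xiao (2017). The algorithm *attains accuracy $\varepsilon$* on a class if $\|\hat f-f\|^2\le\varepsilon$ with probability at least $1/2$, for every model in the class and all admissible answers.

Our first example is a mixture of three probit models. For a unit vector $v$ orthogonal to the first axis, put $z=v^Tx$ and

$$f_v(x)=\frac14+\frac1{10}\Big\{\Phi(2z-x_1)+3\Phi\Big(\frac{x_1-z}2\Big)+\Phi\Big(\frac{x_1+z}2\Big)\Big\}. \tag{7}$$

It satisfies (I3) with $\tau=1/9$ and $e=(3,2)/\sqrt{13}$ in the coordinates $(x_1,z)$.

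**Theorem 4**

*Let $x\sim N(0,I)$ and $y\in\{0,1\}$. In each of the following cases, no statistical query algorithm of precision $n$ with $Q$ queries attains accuracy $\varepsilon$.*

*(a) The class is (7), $\varepsilon$ is a small absolute constant, $0<\eta<1/2$, $n\le p^{3/2-2\eta}$, $Q\le\exp(p^\eta/2)$, and $p$ is large.*

*(b) Fix $M\ge3$ and $A>0$. The indices are the vertices of a regular simplex in any orientation, so that $\beta_k^T\beta_l=-1/(M-1)$ for $k\ne l$. They share a suitable smooth, bounded, strictly increasing link. Here $\varepsilon=\varepsilon(M,A)>0$, $n\le p^A$, $Q\le\exp(\sqrt p/2)$, and $p$ is large.*

*(c) The class consists of the models with two orthogonal indices and nondecreasing links. Here $\varepsilon$ is sufficiently small, $p\ge\varepsilon^{-1/2}$, and $n,Q\le\exp(c\varepsilon^{-1/2})$.*

Three indices is the smallest number possible in part (a), since for $M=2$ condition (I3) implies (I1) or (I2) with $\kappa=1/\tau$. Part (b) shows that zero in (I1) cannot be replaced by any negative constant, and that $\tau=0$ cannot be allowed in (I3). Part (c) shows that the exponential form of the constant in theorem 1 is unavoidable for these algorithms.

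The estimator of section 4 exploits the independence of two sample means, which a statistical query oracle does not provide. We therefore also prove the exponent $3/2$ for U-statistics of high order, in the sense of Brennan, Bresler, Hopkins, Li & Schramm (2021).

**Proposition 2**

*In the setting of theorem 4(a), let $v$ be uniformly distributed, and take the single-index regression $E(f_v\mid x_1)$ as the null model. Consider any sum of square integrable functions of at most $p^\eta$ observations each. Its means under the two models differ by $o(1)$ null standard deviations, uniformly over such statistics.*

## 7. Concluding remarks

Monotonicity, linear independence and orthogonality entered the multiple-index model for identifiability and stability. For bounded means and the designs considered here, they also govern its computational cost. Orthogonality is exactly the boundary, in terms of a common lower bound on the inner products, of the class that statistical query algorithms can fit with an unrestricted number of indices.

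The results have clear limits. The constants are far too large for direct use. Assumption (A3) excludes discrete predictors and the fixed designs of Chiou & Müller (2004). The lower bounds concern restricted classes of algorithms. We do not know whether theorem 1 holds for an unknown non-normal design, or whether theorem 3 holds uniformly in $M$.

## Appendix A. Proof of the main inequality

Let $q_k$ and $F_k$ be the density and distribution function of $x^T\beta_k$.

**Lemma 1**

*Assume (A1)–(A3) and (2). Then $0<q_k\le C$ and $\min(F_k,1-F_k)\le Cq_k$. Each $G_k'$ is positive and vanishes at $\pm\infty$. There is $C_0=C_0(L)\ge1$ such that $G_k'$, $|G_k''|$ and the Lipschitz constant of $G_k''$ are at most $C_0o_k/2$. Consequently $\nabla G$, $\nabla^2G$ and $\Gamma$ are bounded by $C_0$ and are $C_0$-Lipschitz, and $H(m)$ has nuclear norm at most $C_0$.*

*Proof.* The function $q_k(t)e^{t^2/(2L)}$ is log-concave by Prékopa's theorem. The function $q_k(t)e^{Lt^2/2}$ is log-convex, being an integral of log-convex functions. Hence $U_k=-\log q_k$ is differentiable, and the difference quotients of $U_k'$ lie in $[1/L,L]$.

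If $t_k$ is the mode, it follows that $q_k(t_k)\le C$, that $q_k(t_k+s)\le Ce^{-s^2/(2L)}$ and that $|U_k'(t_k+s)|\le L|s|$. So $q_k$, $q_k'$ and the Lipschitz constant of $q_k'$ are bounded by $C$.

For $t\ge t_k$ and $s\ge0$ we have $q_k(t+s)\le q_k(t)e^{-s^2/(2L)}$, which gives $1-F_k(t)\le Cq_k(t)$. The case $t\le t_k$ is symmetric. The remaining assertions follow from (2) and

$$G_k'(r)=\int q_k(t-r)\,dg_k(t).\qquad\square$$

*Proof of proposition 1.* Put $w_k=G_k'(\beta_k^Tm)>0$ and $b=R^2\nabla G(m)=R^2\sum_kw_k\beta_k$. By (4), $|m-b|\le R^{-2}$ and $|b|\le3R$.

Assume (I1). Then $r_k=\beta_k^Tb$ satisfies $0<r_k\le3R$. Integration along the segment from $m$ to $m-b$ gives

$$\tilde H:=-\int_0^1\nabla^2G(m-wb)\,dw=\sum_k\frac{G_k'(\beta_k^T(m-b))}{r_k}\beta_k\beta_k^T-\sum_k\frac{w_k}{r_k}\beta_k\beta_k^T.$$

The first sum is at least $\Gamma(m-b)/(3R)$ in the semidefinite order. The second has the same nonzero eigenvalues as the $M\times M$ matrix with entries

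$$\frac{\beta_k^T\beta_l\,w_l}{r_k}.$$

These entries are nonnegative, and every row sums to $R^{-2}$. The second sum is therefore at most $R^{-2}I$, so

$$\Gamma(m-b)\preceq3R(\tilde H+R^{-2}I).$$

By lemma 1, both $\|\tilde H-H(m)\|$ and $\|\Gamma(m-b)-\Gamma(0)\|$ are at most $C_0R^{-2}$. The assertion follows.

Assume (I2), and put $\alpha=B^T\theta$. By (3), $|\alpha_k|\le1$ and the Cauchy–Schwarz inequality,

$$\theta^T\Gamma(0)\theta=\sum_k(\lambda_k\beta_k^Tm+w_k)\alpha_k^2\le|\alpha|\,\big\{|m|\,|(\lambda_k\alpha_k)_k|+|(w_k)_k|\big\}.$$

Now $B(\lambda_k\alpha_k)_k=H(m)\theta$ and $B(w_k)_k=b/R^2$, while $|\alpha|\le\|B\|$. The right side is thus at most $\kappa\{2R|H(m)\theta|+3/R\}$. $\square$

## Appendix B. Proof of theorems 1–3

**Lemma 2**

*Assume (A2) and (A3). Let $R\ge1$, $|m|\le2R$ and $u\ge p$. With probability at least $1-e^{-u}$, any one of the estimates of section 3.1 has error at most $e^{CR^2}\sqrt{u/N}$ in Euclidean or operator norm.*

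*Proof.* Let $\theta$ be a unit vector. Integrating the inequality

$$q(x-t\theta)\ge q(x)\exp\{t\theta^T\nabla U(x)-Lt^2/2\}$$

gives $E\exp\{t\theta^T\nabla U(x)\}\le e^{Lt^2/2}$. By convexity $\ell_m(x)\le\exp\{m^T\nabla U(x)\}$, so $E\ell_m^4\le e^{CR^2}$. Also $|\nabla U(x-m)-\nabla U(x)|\le2LR$.

Let $\xi=y\ell_m(x)$, and let $V$ be its multiplier in (5), contracted with $\theta$ once or twice. The bounds above give $(E|V|^j)^{1/j}\le CR^2j$. By (A2) and the Cauchy–Schwarz inequality,

$$E\xi^2|V|^j\le e^{CR^2}j!\,(CR^2)^j.$$

Clipping $\xi$ at $s=\sqrt{N/u}$ causes a bias of at most $E\xi^2|V|/s$. For $j\ge2$, the clipped summand has $j$th absolute moment at most $s^{j-2}E\xi^2|V|^j$. Bernstein's inequality bounds the deviation of the sample mean by $e^{CR^2}(\sqrt{u/N}+su/N)$, except with probability $2e^{-4u}$.

A union bound over a $1/4$-net of the sphere with at most $9^p$ points completes the proof. The moment bounds also hold when $m$ is replaced by $wm$ with random $w\in[0,1]$. $\square$

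**Lemma 3**

*Assume (A1)–(A3) and (2), and let $0<h<1$. Let $W$ be a subspace of dimension at most $d$, where $d\ge1$. Suppose that $\theta^T\Gamma(0)\theta\le h^4$ for all unit $\theta\perp W$. Then the fit on $W$ in section 3.3 satisfies*

$$E\|\hat f-f\|^2\le Ch+(Cd/h^2)^d/N.$$

*Proof.* Up to a constant, $f(x)=\int1\{x^T\beta_k>t\}\,\nu(dk,dt)$ almost everywhere. Here $\nu$ is formed from the measures $dg_k$ and has mass at most 2. Moreover $\Gamma(0)=\int q_k(t)\beta_k\beta_k^T\,d\nu$.

Replace each indicator with $q_k(t)<h$ by its expectation. Replace each remaining indicator by a linear ramp of width $h$. By lemma 1, each replacement has squared error at most $Ch$. Minkowski's inequality shows that the resulting function satisfies $\|f_h-f\|^2\le Ch$. It is $2/h$-Lipschitz, and for unit $\theta\perp W$,

$$|\partial_\theta f_h|\le h^{-1}\int_{q_k(t)\ge h}|\beta_k^T\theta|\,d\nu\le h^{-1}\{2\theta^T\Gamma(0)\theta/h\}^{1/2}\le(2h)^{1/2}.$$

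Let $P$ project on $W$, and condition on $Px$ lying in a cube with centre $w_0$. There $f_h(x)$ is within $2h^{1/2}$ of $f_h(w_0+x-Px)$, which is $(2h)^{1/2}$-Lipschitz. A density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq I/L$, satisfies $\mathrm{var}(\psi)\le LE|\nabla\psi|^2$ (Brascamp & Lieb, 1976). Hence the expected variance of $f$ within cubes is at most $Ch$.

The same inequality gives $E|Px-EPx|^2\le Ld$. Thus probability at least $1-h$ is carried by at most $(Cd/h^2)^d$ cubes. In a cube of probability $\pi$, the mean squared error of the estimated cube mean is at most $\min\{4,3/(N\pi)\}$. Summing over cubes proves the lemma. $\square$

*Proof of theorem 1.* There are at most $CR^8$ parts of the sample. Apply lemma 2 conditionally at each step. If $n\ge pe^{CR^2}$, all estimates at points with $|m|\le2R$ have error at most $R^{-4}/4$, except with probability $CR^8e^{-pR}\le\varepsilon/8$. We work on this event.

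The objective $\Psi(m)=G(m)-|m|^2/(2R^2)$ has a $2C_0$-Lipschitz gradient. If the ascent does not stop, the error of $\hat s$ is at most $|\hat s|/3$. The step then increases $\Psi$ by at least

$$\frac{1}{2C_0}\Big(1-\frac13-\frac12\Big)|\hat s|^2\ge cR^{-8}.$$

Since $|G|\le1$, every iterate satisfies $|m|\le2R$, and the ascent stops within $CR^8$ steps. At that point $|\nabla\Psi(m)|\le R^{-4}$, so $m$ is an anchor.

We have $\|\hat H-H(m)\|\le R^{-2}$. Weyl's inequality and the nuclear norm bound give $\dim W\le C_0R^2$. For unit $\theta\perp W$ we have $|H(m)\theta|\le3R^{-2}$. Proposition 1 then yields $\theta^T\Gamma(0)\theta\le C\kappa/R\le h^4$.

By lemma 3, the conditional risk is at most $\varepsilon/2$ once $N\ge\exp(CR^2\log R)$. The loss never exceeds 4, so the exceptional event adds at most $\varepsilon/2$. Finally, $R^2\log R\le C(\kappa/\varepsilon)^9$. $\square$

*Proof of corollary 1.* Condition on the part used for standardization. By polar decomposition, the standardized predictor is $\tilde x=\Omega z+\omega$, where $\Omega$ is positive definite and $z\sim N(0,I)$ is an orthogonal transform of the exactly whitened predictor. The usual bounds for normal sample moments give

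$$\|\Omega-I\|+|\omega|\le\zeta:=C\sqrt{u/N},$$

except with probability $Ce^{-u}$. The model in terms of $z$ satisfies (I1) or (I2).

Use (5) with $U(x)=|x|^2/2$, evaluated at $\tilde x$. The moment bounds in lemma 2 still hold. After contraction with $\theta$, the multiplier of $y$ depends only on $m^T\tilde x$ and $\theta^T\tilde x$. By the mean value theorem, replacing $\tilde x$ by $z$ changes the expectation by at most $e^{CR^2}\zeta$. The preceding proof therefore bounds the matrix $\Gamma(0)$ of the $z$-model on $W^\perp$.

The matrix $\Gamma(0)$ of the $\tilde x$-model differs from it by at most $C\zeta$. Apply lemma 3 to $\tilde x$ with $L=2$; that lemma does not require knowledge of the density. $\square$

*Proof of theorem 2.* Let $K$ depend on $(L,\kappa,a)$, and put $\zeta=\sqrt{u/n}$. Lemma 1 gives $M\le C_0/a$. Thus at most $K$ estimates are needed, all at points of norm at most $K$. With probability at least $1-Ke^{-u}$, each has error at most $K\zeta$. For small $\zeta$, the ascent ends at an anchor $m$ as before.

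The smallest singular value of $B$ is at least $1/\kappa$. Hence $G_k'(\beta_k^Tm)\le\kappa|\nabla G(m)|\le a/2$, and (3) gives $a/(4R)\le|\lambda_k|\le C_0$. So $H=H(m)$ has rank $M$, and its nonzero eigenvalues have modulus at least $a/(4R\kappa^2)$.

It follows that $\hat M=M$. By spectral perturbation, $\hat W$ is within $K\zeta$ of the index space and $\|\hat H^--H^+\|\le K\zeta$, where $+$ denotes the Moore–Penrose inverse. Thus $\hat A(m')$ is within $K\zeta$ of

$$A(m')=B\,\mathrm{diag}\{G_k''(\beta_k^Tm')/\lambda_k\}\,B^+.$$

This matrix is $K$-Lipschitz in $m'$. It is diagonalized by the $\beta_k$ together with an orthonormal basis of their orthogonal complement. That basis has condition number at most $\kappa$.

Since $G_k'(0)\ge a$ and $\int G_k'\le2$, the function $G_k'$ falls to $a/2$ within distance $4/a$ on each side of zero. Therefore $G_k''$ takes every value in $[-a^2/8,a^2/8]$ on $[-4/a,4/a]$. Choose $r_k$ in this interval with $G_k''(r_k)/\lambda_k=k\gamma$. The point $m^*$ of the index space with $B^Tm^*=(r_k)_k$ has norm at most $4\kappa\sqrt M/a$. A sufficiently fine net thus contains a point at which the $M$ ratios are within $\gamma/8$ of $\gamma,\dots,M\gamma$.

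By the Bauer–Fike theorem and continuity of eigenvalues, the spectra of $\hat A(m')$ and $A(m')$ can be matched within $K\zeta$. Here we use that $A(m')$ has at most $M+1$ distinct eigenvalues. The required net point therefore exists. At any point selected, the $M$ true ratios are separated by $\gamma/4$ from each other and from zero, and the corresponding estimated eigenvalues are simple and real.

For such an eigenpair $(\hat\lambda,\hat v)$ we have $|\{A(m')-\hat\lambda I\}\hat v|\le K\zeta$. Expanding $\hat v$ in the basis above shows that it is within $K\zeta$ of the corresponding $\pm\beta_k$. The signs are correct because the coefficients of $\nabla G(0)$ are at least $a$. $\square$

**Lemma 4**

*Under the assumptions of theorem 3, for every $\delta>0$ there is $J=J(M_0,\tau,\delta)$ such that, for unit $\theta$, the inequality $\theta^TS_J\theta\le3/J$ implies $\theta^T\Gamma(0)\theta\le\delta$.*

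*Proof.* Otherwise there is a counterexample for every $J$. The path $m_t$ lies in the span of the indices, so we may place the indices, $e$ and $\theta$ in $\mathbb R^{M_0+2}$. Normalize $g_k(-\infty)=0$.

Along a subsequence, $M$ is constant and the vectors converge. By Helly's theorem, the links converge almost everywhere to nondecreasing functions satisfying (2). Their Gaussian convolutions $G_k$ converge locally uniformly with all derivatives. Hence $m_t$ and $T(m_t)$ converge for each fixed $t$. In the limit model,

$$\theta^T\Gamma(0)\theta\ge\delta,\qquad \theta^TT(m_t)=0\quad\text{for all }t\ge1. \tag{8}$$

Discard the links that have become constant.

Each step increases the bounded function $G$ by at least $|\nabla G(m_t)|^2/(2C_0)$, so $\nabla G(m_t)\to0$. Put $r_{kt}=\beta_k^Tm_t$. Since $e^T\nabla G(m_t)\ge\tau\sum_kG_k'(r_{kt})$, and each $G_k'$ is positive and continuous, we get $|r_{kt}|\to\infty$ for every $k$. Taylor's formula gives

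$$T(m_t)=\sum_k\mu_{kt}\,\beta_k^{\otimes3},\qquad \mu_{kt}=\frac{2G_k'(0)-G_k'(r_{kt})-G_k'(-r_{kt})}{r_{kt}^2}.$$

As $G_k'$ vanishes at $\pm\infty$, all $\mu_{kt}$ are positive for large $t$. Contracting with $\theta\otimes\theta\otimes e$ and using (8),

$$0=\sum_k\mu_{kt}(e^T\beta_k)(\theta^T\beta_k)^2.$$

Thus $\theta^T\beta_k=0$ for every remaining $k$, which contradicts the first part of (8). $\square$

*Proof of theorem 3.* Take $h=c\varepsilon$, and take $J$ from lemma 4 with $\delta=h^4$. Let $K$ depend on $(M_0,\tau,\varepsilon)$.

If the gradient estimates have error $\zeta$, then $|\hat m_t-m_t|\le2^t\zeta$. By lemma 2, any fixed $\zeta$ is achieved with any fixed confidence when $N\ge Kp$. The tensor $T(m)$ is bounded and Lipschitz in Frobenius norm, since the third and fourth derivatives of $G_k$ are at most $Co_k$. It remains to estimate $TT^T$ to a fixed accuracy at a given point of norm at most $K$.

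Expand $\mathrm{He}_3(x-wm)$ in Hermite tensors of $x$ and use Gaussian hypercontractivity. For any fixed tensor $\Theta$, the variable $\ell_{wm}(x)\langle\mathrm{He}_3(x-wm),\Theta\rangle$ then has $L^8$ norm at most $K\|\Theta\|_F$. Clipping $y$ at level $s$ changes its conditional mean by at most $1/s$, and so changes $T$ by at most $K/s$ in Frobenius norm. Fix $s$ large. Let $\Xi$ be the clipped summand (6), centred at its mean $\bar T$. Then $\langle\Xi,\Theta\rangle$ has $L^8$ norm at most $K\|\Theta\|_F$, with a new $K$.

For a fixed $d\times p^2$ matrix $A$ with $p\le d\le p^2$, the matrix $Z=\Xi A^T$ therefore satisfies

$$\max(\|EZZ^T\|,\|EZ^TZ\|)\le Kd\|A\|^2,\qquad (E\|Z\|_F^8)^{1/8}\le K\sqrt{pd}\,\|A\|.$$

We use the following inequality of Tropp (2016). For independent centred $p\times d$ matrices $Z_i$,

$$E\Big\|\sum_iZ_i\Big\|^2\le C\log(p+d)\max\Big(\Big\|\sum_iEZ_iZ_i^T\Big\|,\Big\|\sum_iEZ_i^TZ_i\Big\|\Big)+C\log^2(p+d)\,E\max_i\|Z_i\|^2.$$

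The last expectation is at most $KN^{1/4}pd\|A\|^2$. For $N\ge p^{3/2}$, the errors $D_j=\hat T_j-\bar T$ thus satisfy

$$E\|D_jA^T\|^2\le K\|A\|^2d\log(2p)/N.$$

Apply this with $A=I$, with $A=\bar T$, and conditionally with $A=D_2$. We obtain

$$E\|\hat T_1\hat T_2^T-\bar T\bar T^T\|^2\le K\Big\{\frac{p\log(2p)}N+\frac{p^3\log^2(2p)}{N^2}\Big\}.$$

Hence, for the stated sample size, $\|\hat S-S_J\|\le1/J$ with probability at least $1-\varepsilon/8$. On this event $\dim W\le J\,\mathrm{tr}(S_J)\le CJ^2$, and $\theta^TS_J\theta\le3/J$ for unit $\theta\perp W$. Lemmas 3 and 4 complete the proof. $\square$

## Appendix C. Proof of the lower bounds

For binary regressions $f_0,\dots,f_D$ with values in $[1/4,3/4]$, put

$$\chi_{ij}=E\frac{(f_i-f_0)(f_j-f_0)}{f_0(1-f_0)}.$$

Then $4\|f_i-f_0\|^2\le\chi_{ii}\le2$, and

$$\|f_i-f_j\|^2\ge\tfrac3{16}(\chi_{ii}+\chi_{jj}-2\chi_{ij}). \tag{9}$$

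The next lemma is the argument of Feldman *et al.* (2017), adapted to our oracle.

**Lemma 5**

*Suppose that $|\chi_{ij}|\le1/(6n)$ and $\|f_i-f_j\|^2>4\varepsilon$ for distinct $i,j\ge1$. If an algorithm of precision $n$ with $Q$ queries attains accuracy $\varepsilon$ on $f_1,\dots,f_D$, then $12nQ+1\ge D/2$.*

*Proof.* Let $\rho_i$ be the likelihood ratio of one observation relative to $f_0$. Then $\rho_i\ge1/3$ and $E_0(\rho_i-1)(\rho_j-1)=\chi_{ij}$.

Standardize a nonconstant query to have null mean zero and null variance one. Its variance under $f_i$ is at least $1/3$. The answer zero is therefore admissible unless $|E_0\psi(\rho_i-1)|>(3n)^{-1/2}$. If this happens for $s$ alternatives, summing with signs and applying the Cauchy–Schwarz inequality gives

$$s^2/(3n)\le2s+s^2/(6n),$$

so $s\le12n$.

Let the oracle return the null mean whenever it is admissible. For each value of the algorithm's internal randomness, all but $12nQ$ alternatives lead to the same output. That output is accurate for at most one of them. Averaging over the alternatives proves the lemma. $\square$

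*Proof of theorem 4.* In parts (a) and (b), the models have the form $f_0(x_1)+\Delta(x_1,V^Tx)$. Here $V$ has a fixed number of orthonormal columns, all orthogonal to the first axis. The function $\Delta\ne0$ has no Hermite component of degree below $k$ in its second argument. Conditioning on $x_1$ and using the Hermite expansion gives

$$|\chi(V,V')|\le2\|V^TV'\|^k. \tag{10}$$

By concentration on the sphere and a union bound, there are $D=\lceil\exp(p^\eta)\rceil$ such frames with $\|V_i^TV_j\|\le Kp^{-(1-\eta)/2}$ for $i\ne j$, where $K$ does not depend on $p$. By (9), the corresponding models are separated by a constant when $p$ is large. Lemma 5 therefore applies if $n=o(p^{k(1-\eta)/2})$, and it rules out $Q\le\exp(p^\eta/2)$.

(a) Let $f_0=E(f_v\mid x_1)$ and $F(t)=\Phi(t/\sqrt5)$. Shift $z$ by $s$ in (7) and average over $z$. The expression in braces becomes

$$1-F(x_1-2s)+3F(x_1-s)+F(x_1+s)=1+3F(x_1)+s^3F'''(x_1)+O(s^4).$$

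The derivatives at $s=0$ are the Hermite coefficients in $z$. Those of degrees one and two vanish, and that of degree three is not identically zero. Thus $k=3$, and $p^{3/2-2\eta}=o(p^{3(1-\eta)/2})$.

(b) We match moments by Gaussian quadrature, as in Diakonikolas, Kane & Stewart (2017). Let $t_i$ and $\pi_i>0$ be the nodes and weights of the $j$-point rule for the standard normal density $\varphi$. Let $g_0$ be a step function with jumps $\pi_i/\varphi(t_i)$ at the $t_i$. For standard normal $Z$,

$$Eg_0(Z)\mathrm{He}_l(Z)=\sum_i\pi_i\mathrm{He}_{l-1}(t_i)=0,\qquad 2\le l\le2j.$$

The function $g(t)=Eg_0\{(t+Z)/\sqrt2\}$ is smooth, bounded and strictly increasing, and the same coefficients vanish. Centre it so that $Eg(Z)=0$, and scale its total increase to $1/(4M)$.

Put $f_0=1/2$ and $f=1/2+\sum_lg(x^T\beta_l)$. The indices sum to zero, so $f-f_0$ has no Hermite component of degree at most $2j$. It is not zero. Indeed, the indices are pairwise non-parallel, so $M-1$ directional derivatives can remove all terms but one. If $f-f_0$ vanished, $g$ would be a polynomial. Take $\eta=1/2$ and $2j>4A$.

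(c) Let $[t]_R$ denote $t$ clipped to $[-R,R]$, and let $e_1$ be the first coordinate vector. For unit $v\perp e_1$, set $\beta_{1,2}=(e_1\pm v)/\sqrt2$ and

$$g_1(t)=\frac12+\frac{[t]_R+R^{-1}\sin(R[t]_R)}{16R},\qquad g_2(t)=\frac{[t]_R}{16R},\qquad f_0=\frac12+\frac{[\sqrt2x_1]_{2R}}{16R}.$$

Both links are nondecreasing, and all regressions lie in $[1/4,3/4]$. Outside an event of probability at most $2e^{-R^2/2}$,

$$f-f_0=\frac{\sin(Rx^T\beta_1)}{16R^2}.$$

Hence $\chi_{ii}\ge cR^{-4}$ for large $R$.

Choose $D\ge e^{cp}$ vectors with $|v_i^Tv_j|\le1/2$ for $i\ne j$. Given $x_1$, the product of two such sines is half a difference of cosines of normal variables, each with variance at least $R^2/2$. Thus $|\chi_{ij}|\le Ce^{-R^2/4}$.

Take $R$ to be a small constant times $\varepsilon^{-1/4}$, so that (9) gives the required separation. Since $p\ge\varepsilon^{-1/2}$, lemma 5 rules out $n,Q\le\exp(c\varepsilon^{-1/2})$ for small enough $c$. $\square$

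*Proof of proposition 2.* Let $v,v'$ be independent and uniform. By Hoeffding's decomposition, the projection of the centred mixture likelihood ratio on the statistics in question has squared null norm

$$\sum_{1\le t\le p^\eta}\binom nt E\chi(v,v')^t.$$

Use (10) with $k=3$, together with $\binom nt\le(en/t)^t$ and $E|v^Tv'|^{3t}\le\{3t/(p-1)\}^{3t/2}$. The sum is at most

$$\sum_{t\ge1}\big(Cn\,p^{\eta/2-3/2}\big)^t=o(1).$$

The Cauchy–Schwarz inequality completes the proof. $\square$
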